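# Every Pass Counts: Minimax Rates for Finite Sums on a Fixed Gradient Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the smallest error that any randomized algorithm can reach on an average of $n$ smooth convex functions with a fixed budget of gradient evaluations. Complexity bounds that hide a constant factor do not determine this error, because one more pass changes it by a power of $n$. With smoothness, initial distance and gradient variance normalized to one, we show that (i) a budget of exactly $n$ gives minimax error $\Theta(n^{-5/8})$, at the centre of a transition window of width $n^{3/4}$, (ii) a budget of $(K+\theta)n$ with fixed $0<\theta<1$ gives $\Theta(n^{-1+2^{-K-1}})$, and (iii) away from explicit thresholds, the optimal number of evaluations is asymptotically a whole number of passes, both with and without strong convexity. The upper and lower bounds both come from the error of a control variate built on a batch sampled without replacement.

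## 1 Introduction

Training a model on $n$ examples usually means solving

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x). \tag{1}$$

When $n$ is large, the budget is typically a few *passes*, where a pass means $n$ gradient evaluations. We ask what error such a budget can buy when the $f_i$ are smooth and convex.

Stochastic gradient (SG) methods reach error $O(N^{-1/2})$ after $N$ evaluations, which is optimal for an infinite population [1]. The known guarantees for a single shuffled pass have the same order [2]. Variance-reduced methods such as SAG [3] and SVRG [4] eventually do much better. Babanezhad et al. [5] and Lei & Jordan [6] make them useful within the first pass by replacing the full gradient with a batch estimate.

The optimality theory for (1) is stated up to constant factors in $N$. Woodworth & Srebro [7] show that accuracy $\epsilon$ requires $\Omega(n+\sqrt{n/\epsilon})$ evaluations when $\epsilon$ is small. Song et al. [8] reach error $O(n^{-1+2^{1-s}})$ after $s$ epochs and match that bound up to an $n\log\log n$ term (see also [9]). Under strong convexity with condition number $\kappa\ll n$, Hannah et al. [10] obtain $O(n+n\log(1/\epsilon)/\log(n/\kappa))$, with lower bounds for restricted classes of methods [10, 11]. However, even a complexity bound that is tight up to a constant says only "$\Theta(n)$" for every accuracy $n^{-\alpha}$ with $1/2<\alpha<1$. It leaves open the exponent of the error at a given budget.

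Our starting point is a pair of observations in [5]. An error $e$ in the control variate of SVRG costs about $\|e\|$ times the distance to the solution. Further, for a batch of size $B$ sampled without replacement from a population with sample variance $S^2$,

$$\mathbb E\|e\|^2=\frac{n-B}{nB}S^2. \tag{2}$$

We show that these two facts govern *every* algorithm, and that they apply again in each pass with a smaller variance. After stating the main result (§2), we give an algorithm (§3) and lower bounds just before (§4) and just after (§5) the end of a pass. We then treat strong convexity (§6) and deduce the exact number of passes (§7).

## 2 Notation and Main Result

Each $f_i$ is convex with an $L$-Lipschitz gradient $f_i'$, and $f$ has a minimizer $x^*$ with

$$\|x^*\|\le R,\qquad \frac1n\sum_{i=1}^n\|f_i'(x^*)\|^2\le\sigma^2 .$$

We assume $\sigma\le LR\sqrt n$. An *evaluation* returns $f_i(x)$ and $f_i'(x)$ for any chosen $i$ and any $x\in\mathbb R^d$. Algorithms know the constants, may be adaptive and randomized, and have unlimited memory. The minimax error is

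$$\mathcal E(N)=\sup_d\ \inf_{\text{algorithm}}\ \sup_{f_1,\dots,f_n}\ \mathbb E[f(\hat x)-f(x^*)],$$

where the algorithm makes at most $N$ evaluations on every run and outputs $\hat x$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only. Our results use the sequences

$$\tau_k=\Big(\frac{\sigma\sqrt n}{LR}\Big)^{2^{-k}},\qquad \sigma_k=\frac{LR}{\sqrt n}\,\tau_k,\qquad B_k=n\,\tau_k^{-2/(3-2^{1-k})}.$$

Thus $\sigma_0=\sigma$ and $\sigma_{k+1}^2=LR\sigma_k/\sqrt n$. One can read $\sigma_k$ as the noise that remains after $k$ passes. We have $B_1=n/\tau_1$ and $n/\tau_k\le B_k\le n/\tau_k^{2/3}$ whenever $k\ge1$ and $\tau_k\ge1$.

**Proposition 1.** *Let $K\ge1$ and $\tau_K\ge40$.*

*(a) For $B_K\le B\le n/2$,*
$$\mathcal E(Kn+B)\asymp \frac{R\sigma_K}{\sqrt B}.$$

*(b) For $n/\tau_K\le m\le n/2$,*
$$\Big(\frac mn\Big)^{1-2^{-K}}\frac{R\sigma_{K-1}}{\sqrt n}\ \lesssim\ \mathcal E(Kn-m)\ \lesssim\ \Big(\frac mn\Big)^{1/2}\frac{R\sigma_{K-1}}{\sqrt n}.$$

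*(c) For $|N-n|\le n/\tau_1$,*
$$\mathcal E(N)\asymp L^{1/4}R^{5/4}\sigma^{3/4}\,n^{-5/8}.$$

The proof is in Appendix D. The two sides of (b) coincide for $K=1$, so the error is determined at every budget from $n/2$ to $3n/2$. When $L=R=\sigma=1$,

$$\mathcal E(N)\asymp\begin{cases}\sqrt{n-N}/n, & n/2\le N\le n-n^{3/4},\\ n^{-5/8}, & |N-n|\le n^{3/4},\\ n^{-1/4}/\sqrt{N-n}, & n+n^{3/4}\le N\le 3n/2.\end{cases}$$

For $K\ge2$ the two sides of (b) match when $m/n$ is bounded below. A gap remains close to $2n,3n,\dots$, which we quantify in §8.

## 3 Sweeps with an Inexact Control Variate

At these budgets we cannot afford to evaluate all gradients at a poor reference point. Algorithm 1 therefore optimizes while it collects them. Its sweeps have the form used by De & Goldstein [12]. The last sweep stops early, and the saved evaluations pay for a stratified correction. Here $\Pi$ is the projection onto the ball of radius $R$.

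> **Algorithm 1** (input: $K\ge1$, $0\le u<n$, $b\ge1$)
>
> Set $g_i=0$ for all $i$.
>
> **Sweeps.** For $k=1,\dots,K$, set $x=0$, $\bar g=\frac1n\sum_i g_i$ and $\eta=1/(22L\tau_{k-1})$. Visit the indices in a fresh random order, omitting the last $u$ when $k=K$. At index $i$, evaluate $g=f_i'(x)$ and set
> $$x\leftarrow\Pi\big(x-\eta(g-g_i+\bar g)\big),\qquad g_i\leftarrow g.$$
>
> **Correction.** Let $U$ be the omitted set. Recompute $\bar g$, and set $x=0$, $W=22(\sigma_K+\frac un\sigma_{K-1})$ and $\eta=\min\{\frac1{4L},\frac R{W\sqrt b}\}$. Repeat $b$ times: draw $i\notin U$ and $j\in U$ uniformly and independently, and set
> $$x\leftarrow\Pi\Big(x-\eta\Big[\bar g+\tfrac{n-u}n\big(f_i'(x)-g_i\big)+\tfrac un\big(f_j'(x)-g_j\big)\Big]\Big).$$
> The last term is absent if $u=0$.
>
> **Output** the average of the $b$ points evaluated during the correction.

**Proposition 2.** *Let $\tau_0\ge1$. Algorithm 1 makes $Kn-u+2b$ evaluations, or $Kn+b$ if $u=0$, and*
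$$\mathbb E[f(\hat x)-f(x^*)]\le\frac{4LR^2}b+\frac{66R}{\sqrt b}\Big(\sigma_K+\frac un\sigma_{K-1}\Big).$$

The proof is in Appendix A. It treats the bias from sampling without replacement as an error in the control variate, as in [5, Proposition 1]. With a budget of exactly $n$ and $L=R=\sigma=1$, taking $u=2b\asymp n^{3/4}$ gives error $O(n^{-5/8})$. So an optimal method leaves about $n^{3/4}$ examples unread in order to read others twice.

## 4 Stopping Before the End of a Pass

**Proposition 3.** *If $K\ge1$, $\tau_{K-1}\ge40$ and $1\le m\le n$, then*
$$\mathcal E(Kn-m)\gtrsim\Big(\frac mn\Big)^{1-2^{-K}}\frac{R\sigma_{K-1}}{\sqrt n}.$$

The instance is built in Appendix B and the proof is in Appendix C. The idea is to read (2) as an obstruction. Each $f_i$ holds a noisy share of a hidden direction, and the noise sums to zero. Noise of size $S$ hides a gradient of size $S\sqrt m/n$ until all but $m$ shares have been read. Moving along the hidden direction lowers $f$ by $\Delta\approx RS\sqrt m/n$, and smoothness allows this move to expose new shares with noise $\sqrt{L\Delta}$. These must be read in turn, which takes almost another full pass.

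Our instances satisfy $\|f_i'(x)-f'(x)\|\le\sigma$ for all $i$ and $x$. The lower bounds therefore also hold when the variance is bounded everywhere.

## 5 Starting a New Pass

Proposition 3 is not tight near the end of a pass. Gradients recorded early in the pass have drifted by the time it ends, and the algorithm must estimate the average drift. The next result shows that this requires evaluating the same examples twice.

**Proposition 4.** *If $K\ge1$, $\tau_K\ge40$ and $B_K\le B\le n/8$, then $\mathcal E(Kn+B)\gtrsim R\sigma_K/\sqrt B$.*

The proof is in Appendix C. An algorithm either leaves about $B$ examples unread in its last pass or repeats only $O(B)$ of them, and one instance defeats both choices.

## 6 Strongly Convex Sums

Suppose each $f_i$ is also $\mu$-strongly convex, and let $\kappa=L/\mu$. We replace the bounds $R$ and $\sigma$ by

$$f(0)-f(x^*)\le A,\qquad \frac1n\sum_i\|f_i'(x^*)\|^2\le LA,$$

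and write $\mathcal E_\mu(N)$ for the minimax error. For non-negative losses, $A=2f(0)$ is always valid.

**Proposition 5.** *There are absolute constants $c,C>0$ such that, for $C\le\kappa\le n$, $K\ge1$ and $1\le m\le n$,*
$$\mathcal E_\mu\big(K(n-m)\big)\ge A\Big(\frac{c\kappa m}{n^2}\Big)^K,\qquad \mathcal E_\mu\big((K-1)n+Km\big)\le A\Big(\frac{260\kappa}m\Big)^K.$$

The upper bound (Appendix A) combines SVRG with the restart scheme of Hazan & Kale [13]. The lower bound (Appendix C) applies to all randomized algorithms. Together they show that each pass reduces the error by a factor of order $\kappa/n$.

## 7 Number of Passes

Let $N(\epsilon)$ be the smallest budget whose minimax error is at most $\epsilon$.

**Proposition 6.** *(a) Let $L=R=\sigma=1$, $K\ge1$ and $1-2^{-K}<\alpha<1-2^{-K-1}$. Then $N(n^{-\alpha})/n\to K$ as $n\to\infty$.*

*(b) In the setting of §6, let $\kappa\ge C$, $n/\kappa\to\infty$ and $\Lambda=\log(A/\epsilon)/\log(n/\kappa)$. If $\Lambda$ tends to a non-integer $\Lambda_0>1$, then $N(\epsilon)/n\to\lfloor\Lambda_0\rfloor$. If $\Lambda\to\infty$, then $N(\epsilon)=(1+o(1))\,n\Lambda$.*

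The proof is in Appendix D. The model has no notion of an epoch, since the algorithm may query any example at any time, yet the optimal cost is a whole number of passes. The table below compares errors for $L=R=\sigma=1$.

| Budget | Upper bound from SG or [8] | Lower bound from [7] | Minimax error |
|---|---|---|---|
| $n$ | $n^{-1/2}$ | $n^{-1}$ | $n^{-5/8}$ |
| $n+n^{7/8}$ | $n^{-1/2}$ | $n^{-1}$ | $n^{-11/16}$ |
| $3n/2$ | $n^{-1/2}$ | $n^{-1}$ | $n^{-3/4}$ |
| $5n/2$ | $n^{-1/2}$ | $n^{-1}$ | $n^{-7/8}$ |
| $7n/2$ | $n^{-3/4}$ | $n^{-1}$ | $n^{-15/16}$ |

The square-root recursion behind the upper bounds in the last three rows is already present in [8]. Our improvement there comes from making use of the first pass. The main additions are the matching lower bounds and the rates near the end of a pass.

## 8 Discussion

We have determined the minimax error throughout the transition around one pass, and in the interior of each later pass until the error is of order $LR^2/n$. This also fixes the leading constant of the gradient complexity away from the thresholds.

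We have not determined the error in the narrow windows around $2n,3n,\dots$. For example, when $L=R=\sigma=1$, Proposition 1 gives only

$$n^{-33/40}\lesssim\mathcal E(2n)\lesssim n^{-13/16}.$$

Our lower bounds also need a large dimension. Finally, Algorithm 1 stores one gradient per example, and we have not shown that this memory is necessary.

## Appendix A: Upper Bounds

Let $h_i(x)=f_i(x)-f_i(x^*)-\langle f_i'(x^*),x-x^*\rangle$. Each $h_i$ is convex and $L$-smooth with minimum value $0$ at $x^*$, and the $h_i$ average to $f-f(x^*)$. Any convex combination $h$ of the $h_i$ satisfies the standard inequalities

$$\|h'(x)\|^2\le2Lh(x),\qquad \langle h'(x),x-x^*\rangle\ge h(x). \tag{3}$$

**Lemma 1.** *If $\eta\le1/(4L)$ and $x^+=\Pi(x-\eta(h'(x)+\xi))$, then*
$$\eta h(x)\le\|x-x^*\|^2-\|x^+-x^*\|^2-2\eta\langle\xi,x-x^*\rangle+2\eta^2\|\xi\|^2.$$
*The same holds without the projection.*

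*Proof.* Projection does not increase the distance to $x^*$. Expand the square, use $\|h'+\xi\|^2\le2\|h'\|^2+2\|\xi\|^2$, and apply (3). The coefficient of $h(x)$ is $2\eta-4L\eta^2\ge\eta$. ∎

For a table $(g_i)$, write $V=\frac1n\sum_i\|g_i-f_i'(x^*)\|^2$.

**Lemma 2.** *If $\mathbb EV\le(22\sigma_{k-1})^2$ before sweep $k$, then after it*
$$\frac1n\,\mathbb E\sum_{i\ \mathrm{visited}}\|g_i-f_i'(x^*)\|^2\le(22\sigma_k)^2 .$$

*Proof.* Put $v=22\sigma_{k-1}$, so that $\eta=R/(v\sqrt n)\le1/(4L)$. In terms of the old table, the search direction at index $i$ is $h_i'(x)+\xi_i$ with $\xi_i=f_i'(x^*)-g_i+\bar g$. These vectors sum to zero and have mean square at most $V$.

Let $i_t$ and $x_t$ be the index and point at step $t$. Given the past, the mean of $\xi_{i_t}$ is the average $e_t$ of $\xi_i$ over the $n-t+1$ unvisited indices. By (2), $\mathbb E\|e_t\|^2\le v^2/(n-t+1)$, and hence $\sum_t\mathbb E\|e_t\|\le2v\sqrt n$. Summing Lemma 1 and using $\|x_t-x^*\|\le2R$ gives

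$$\frac1n\sum_t\mathbb Eh_{i_t}(x_t)\le\frac{R^2}{\eta n}+\frac{8Rv}{\sqrt n}+2\eta v^2=\frac{11Rv}{\sqrt n}.$$

The new entry satisfies $g_{i_t}-f_{i_t}'(x^*)=h_{i_t}'(x_t)$. By (3), the quantity in the lemma is at most $22LRv/\sqrt n=(22\sigma_k)^2$. ∎

### Proof of Proposition 2

Initially $V\le\sigma^2$, so Lemma 2 applies to every sweep by induction. A correction step has direction $h'(x)+\xi$, where

$$h=\tfrac{n-u}nh_i+\tfrac unh_j,\qquad \xi=\bar g+\tfrac{n-u}n\big(f_i'(x^*)-g_i\big)+\tfrac un\big(f_j'(x^*)-g_j\big).$$

Given the past, $h(x)$ has mean $f(x)-f(x^*)$ and $\xi$ has mean zero. Since $i$ and $j$ are independent,

$$\mathbb E\|\xi\|^2\le\frac1n\mathbb E\sum_{i\notin U}\|g_i-f_i'(x^*)\|^2+\frac u{n^2}\mathbb E\sum_{j\in U}\|g_j-f_j'(x^*)\|^2\le 22^2\Big(\sigma_K^2+\frac{u^2}{n^2}\sigma_{K-1}^2\Big).$$

The last step uses that $U$ is a uniform subset, independent of the table before sweep $K$. The right side is at most $W^2$. Summing Lemma 1 from the starting point $x_1$ and using convexity,

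$$\mathbb E[f(\hat x)-f(x^*)]\le\frac{\mathbb E\|x_1-x^*\|^2}{\eta b}+2\eta\,\mathbb E\|\xi\|^2. \tag{4}$$

For our choice of $\eta$ this is at most $4LR^2/b+3RW/\sqrt b$. ∎

### Proof of the Upper Bound in Proposition 5

Assume $m\ge260\kappa$, since otherwise the output $0$ suffices. Suppose we have a point with expected error at most $A'$ and a table with $\mathbb EV\le2LA'$.

Keep the table fixed and run correction steps with $u=0$ and no projection, in phases $j=1,2,\dots$. Phase $j$ starts at the previous output and uses $\eta=2^{-j}/(8L)$ and $b=\lceil64\kappa\rceil2^j$. By (4) and strong convexity, the expected errors satisfy

$$\epsilon_j\le\frac{2\epsilon_{j-1}}{\mu\eta b}+4\eta LA'\le\frac{\epsilon_{j-1}}4+\frac{2^{-j}A'}2 .$$

So $\epsilon_j\le2^{-j}A'$, at a total cost of at most $130\kappa2^j$. Hence $m$ evaluations give expected error at most $260\kappa A'/m$.

Apply this first to the point $0$ and the zero table, with $A'=A$. Before each of $K-1$ further applications, refill the table at the current point using $n$ evaluations. By (3), this restores the condition on $V$. ∎

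## Appendix B: The Hard Instances

Hiding a chain of directions in high dimension is a standard device [1, 7], as is using a norm term to make long query vectors useless [14]. Lemma 3 uses Gaussian conditioning, as in [15]. To these we add zero-sum shares, which make each link of the chain cost almost exactly one pass, and a second chain that produces the drift.

Throughout, $o(1)$ refers to the block dimension $D\to\infty$ with all other parameters fixed, uniformly over algorithms.

### B.1 Shares

Take finitely many independent matrices $G$, each with $D$ rows, at most $2n+2$ columns and independent $\mathcal N(0,1/D)$ entries. Consider an adaptive procedure with $N+1$ rounds. In round $t$ it first chooses a vector $y_t$ for each matrix and sees $G^\top y_t$. It then chooses some vectors $q$ for each matrix and sees $Gq$. For a given matrix, let $P_t$ project onto the span of the vectors $q$ chosen before round $t$.

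**Lemma 3.** *With probability $1-o(1)$, every matrix satisfies $\|G^\top G-I\|=o(1)$ and*
$$|\langle y_t,Gq\rangle|\le\big(\|P_tq\|+o(1)\|q\|\big)\|y_t\|\qquad\text{for all }t\text{ and }q.$$

*Proof.* The first claim is the law of large numbers. Let $Q_t$ project onto the span of $y_1,\dots,y_{t-1}$. Each observation is linear in the Gaussian entries, with coefficients determined by earlier observations. By induction, given the history before round $t$, the matrix $Q_t^\perp GP_t^\perp$ is distributed as $Q_t^\perp G'P_t^\perp$ for an independent copy $G'$.

Let $d_t$ be $Q_t^\perp y_t$ scaled to unit length, or zero if that vector vanishes. Then $\mathbb E\|P_t^\perp G^\top d_t\|^2\le(2n+2)/D$. The ranges of the $P_t$ increase and $y_t\in\operatorname{span}(d_1,\dots,d_t)$, so

$$\|P_t^\perp G^\top y_t\|^2\le\|y_t\|^2\sum_{t'\le t}\|P_{t'}^\perp G^\top d_{t'}\|^2 .$$

By Markov's inequality, the sum is $o(1)$ with probability $1-o(1)$. Writing $q=P_tq+P_t^\perp q$ finishes the proof. ∎

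Let $G$ have columns $v,\zeta_1,\dots,\zeta_n$, corresponding to basis vectors $e_0,\dots,e_n$. Bars denote averages over $1,\dots,n$. The *shares* of $v$ at scale $s\ge1$ are

$$p_i=v+s(\zeta_i-\bar\zeta)=Gq_i,\qquad q_i=e_0+s(e_i-\bar e).$$

Their average is exactly $v$. For $\beta\in\mathbb R^n$, put $\nu(\beta)=\bar\beta e_0+\frac1s\sum_i(\beta_i-\bar\beta)e_i$. Then

$$\langle\nu(\beta),q_i\rangle=\beta_i,\qquad\langle\nu(\beta),e_0\rangle=\bar\beta,\qquad\|\nu(\beta)\|^2=\bar\beta^2+\frac1{s^2}\sum_i(\beta_i-\bar\beta)^2. \tag{5}$$

Suppose $\beta$ equals $n/m$ on a set of $m$ indices and $0$ elsewhere, and $s=20n/\sqrt m$. Then

$$\bar\beta=1,\qquad\|\nu(\beta)-e_0\|^2=\frac{n(n-m)}{ms^2}\le\frac1{400}. \tag{6}$$

The middle expression is the reciprocal of (2) with $B=n-m$ and $S=s$.

### B.2 Chains

A *chain* with $J$ levels has parameters $\Delta_k,r_k>0$ and $s_k\ge1$ for $k\le J$. Unless stated otherwise, $s_k=20n/\sqrt{m_k}$ for an integer $1\le m_k\le n$. We define

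$$T_k=\sum_{j\le k}(n-m_j+1),\qquad T_0=0,\qquad a_k=\frac{\Delta_ks_k}{r_k},\qquad\omega_k=\frac{\Delta_{k+1}}{\Delta_k}.$$

For a small absolute constant $c_0$, the chain is *admissible* if

$$\sum_kr_k^2\le\frac{R^2}9,\quad\sum_ka_k^2\le c_0\sigma^2,\quad\Delta_k\le c_0Lr_k^2,\quad\omega_k\le\frac1{10},\quad a_{k+1}^2\le c_0L\Delta_k. \tag{7}$$

Level $k$ has its own block of $D$ coordinates of $x$, which we write as $r_ky_k$. It also has its own Gaussian matrix, giving a vector $v_k$ and shares $p_{k,i}$ at scale $s_k$.

Let $\psi(t)$ equal $0$ for $t\le-\frac1{10}$, equal $t$ for $t\ge\frac1{10}$, and equal $\frac52(t+\frac1{10})^2$ in between. Then $\psi$ is convex, $\psi(t)\ge\max\{t,0\}$, $0\le\psi'\le1$, and $\psi'$ is $5$-Lipschitz. For $k<J$, put

$$\rho_k=\tfrac15\sqrt{1+\|y_k\|^2+\omega_k^2\|y_{k+1}\|^2},\qquad \ell_{k,i}=\langle v_k,y_k\rangle-2\omega_k\langle p_{k+1,i},y_{k+1}\rangle,$$

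and $\phi_{k,i}=\ell_{k,i}-\rho_k$. The chain defines the functions

$$F_i=\sum_{k\le J}\frac{\Delta_k}2\|y_k\|^2-2\Delta_1\langle p_{1,i},y_1\rangle+\sum_{k<J}\Delta_k\big[\rho_k+\psi(\phi_{k,i})\big].$$

We call $\psi(\phi_{k,i})$ *gate* $k$. We use two kinds of instance.

A **single instance** has $f_i=F_i$ for an admissible chain with $K$ levels. We write $z=y_K$.

A **double instance** adds an independent admissible chain with $K+1$ levels, marked by tildes. The chains have separate blocks, except that their last blocks coincide: $\tilde y_{K+1}=z$, $\tilde r_{K+1}=r_K$ and $\tilde\Delta_{K+1}=\Delta_K$. We require $T_{K-1}\le\tilde T_K$ and set $f_i=F_i+\tilde F_i$. If $K\ge2$, we also require $\lambda:=\tilde\Delta_K/\Delta_{K-1}\le1$, and we nest the two last gates by the replacement

$$\Delta_{K-1}\psi(\phi_{K-1,i})+\tilde\Delta_K\psi(\tilde\phi_{K,i})\ \longrightarrow\ \Delta_{K-1}\,\psi\big(\phi_{K-1,i}+\lambda\psi(\tilde\phi_{K,i})\big). \tag{8}$$

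**Lemma 4.** *If $c_0$ is small enough, the following holds with probability $1-o(1)$. The instance satisfies the assumptions of §2, $\|f_i'(x)-f'(x)\|\le\sigma$ everywhere, and*
$$f(x)-f(x^*)\ge\frac{\Delta_K}2\|z-z^*\|^2, \tag{9}$$
*where $z^*=2v_K$ for a single instance and $z^*=v_K+\tilde v_{K+1}$ for a double instance.*

*Proof.* We work on the event that the Gaussian columns in each block are orthonormal up to $o(1)$. In particular, $\|v_k\|\le\frac32$ and $\|p_{k,i}\|\le\frac32s_k$.

*Convexity.* The function $M(a,b)=a+\psi(b-a)$ is convex and non-decreasing in each argument. Each bracket in $F_i$ equals $M(\rho_k,\ell_{k,i})$, so it is convex. Suppressing indices, the nested term (8) together with its two $\rho$ terms equals $\Delta_{K-1}M\big(\rho+\lambda\tilde\rho,\ \ell+\lambda M(\tilde\rho,\tilde\ell)\big)$, which is also convex.

*Smoothness.* Derivatives are taken in $x$. Put $\Gamma_k^2=r_k^{-2}+\omega_k^2s_{k+1}^2r_{k+1}^{-2}$. By (7),

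$$\Delta_k\Gamma_k^2=\frac{\Delta_k}{r_k^2}+\frac{a_{k+1}^2}{\Delta_k}\le2c_0L .$$

We have $\|\phi_{k,i}'\|\le4\Gamma_k$, and both $\rho_k'$ and $\phi_{k,i}'$ are $\Gamma_k^2$-Lipschitz. For any $\phi$, the gradient of $\psi(\phi)$ has Lipschitz constant at most $\operatorname{Lip}(\phi')+5\sup\|\phi'\|^2$. So each weighted bracket is $O(c_0L)$-smooth. Applying the same bound twice and using $\lambda\le1$ gives this for (8) as well. The quadratic terms are $c_0L$-smooth, and each block occurs in a bounded number of terms. Hence $f_i$ is $O(c_0L)$-smooth.

*Variance.* Only the linear terms and the gates depend on $i$. Their gradient in block $k$ has norm $O(\Delta_k/r_k+a_k)=O(a_k)$, with one such contribution from each chain in the shared block. By (7), $\|f_i'(x)-f'(x)\|^2=O(c_0\sigma^2)$.

*Minimizer.* Replacing every $\psi(t)$ by $t$ can only decrease $f$. Since the shares average to $v_k$, the result is the quadratic

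$$\sum_{k<K}\Delta_k\Big(\tfrac12\|y_k\|^2-\langle v_k,y_k\rangle\Big)+\Delta_K\Big(\tfrac12\|z\|^2-2\langle v_K,z\rangle\Big),$$

plus its counterpart for the second chain if there is one. It is minimized at $z=z^*$, with $y_k=v_k$ in all other blocks. At that point every gate has $\ell_{k,i}\ge1-4\omega_k-o(1)\ge0.6-o(1)$ and $\rho_k\le0.3$. So every $\psi$ is on its linear piece, and $f$ equals the quadratic there. The point is therefore $x^*$, and (9) follows. Finally, $\|x^*\|^2\le\frac49R^2+o(1)$ by (7). ∎

### B.3 What an Algorithm Can See

Fix a deterministic algorithm that makes $N$ evaluations, with indices $i_1,\dots,i_N$. Call evaluation $t$ *late* if $t>T_{K-1}$. Let $\nu$ and $\tilde\nu$ be the maps in (5) for the last levels of the two chains.

**Lemma 5.** *For a double instance, the following holds with probability $1-o(1)$. There are weights $w_t\in[0,1]$, with $w_t=0$ for $t\le\tilde T_K$, such that*
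$$f(\hat x)-f(x^*)\ge\frac{\Delta_K}2\cdot\frac{(\bar\beta+\bar\gamma)^2}{\|\nu(\beta)\|^2+\|\tilde\nu(\gamma)\|^2}-o(1) \tag{10}$$
*for every nonzero pair $(\beta,\gamma)$ satisfying $\beta_{i_t}+w_t\gamma_{i_t}=0$ at all late $t$. For a single instance, the same holds with $\gamma=0$.*

*Proof.* Run the algorithm against an *ideal oracle*. At time $t$, this oracle deletes each gate $k$ with $t\le T_k$, and each gate $k$ of the second chain with $t\le\tilde T_k$. Treat the Gaussian columns of the last block as one matrix $G$. In round $t$ we reveal:

- the inner products of each block of the query with all Gaussian columns of that block;
- for each level $k$ other than the last of its chain, the share $p_{k,i_t}$ if $t>T_{k-1}$ and the vector $v_k$ if $t>T_k$, and likewise with tildes;
- if $t$ is late, the single vector $p_{K,i_t}+w_t\tilde p_{K+1,i_t}$.

Here $w_t=\psi'(\tilde\phi_{K,i_t})$ if $t>\tilde T_K$. Otherwise, and in a single instance, $w_t=0$. The weight is determined by the revealed inner products.

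These data determine the ideal value and gradient. In particular, by (8) when $K\ge2$ and directly when $K=1$, the hidden part of the gradient in the last block is a known multiple of the revealed vector. So Lemma 3 applies, with $\hat x$ as the query of round $N+1$.

*The ideal answers are the true answers.* Consider gate $k$ of either chain at a time $t\le T_k$. So far at most $T_k-T_{k-1}-1=n-m_k$ shares of level $k$ have been revealed, and $v_k$ has not. Take $\beta$ as in (6), supported on $m_k$ unrevealed indices. Then $P_t\nu(\beta)=0$ by (5), so $\|P_te_0\|\le\frac1{20}$. No revealed vector involves the columns of level $k+1$ of this chain. Lemma 3 gives

$$\ell_{k,i_t}\le\big(\tfrac1{20}+o(1)\big)\|y_k\|+o(1)\,\omega_k\|y_{k+1}\|\le\frac{\rho_k}2 .$$

Thus $\phi_{k,i_t}\le-\rho_k/2\le-\frac1{10}$, and the deleted gate has zero value and gradient. This also covers (8), because $T_{K-1}\le\tilde T_K$. By induction on $t$, the true and ideal runs coincide.

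*The output.* Write $z^*=Gq^*$, where $q^*$ is $2e_0$ or $e_0+\tilde e_0$, and let $P=P_{N+1}$ for the last block. By Lemma 3,

$$\|\hat z-z^*\|^2\ge\|\hat z\|^2-2\big(\|Pq^*\|+o(1)\big)\|\hat z\|+\|z^*\|^2\ge\|P^\perp q^*\|^2-o(1).$$

By (5), the vector $(\nu(\beta),\tilde\nu(\gamma))$ lies in the kernel of $P$. Cauchy–Schwarz then bounds $\|P^\perp q^*\|^2$ below by the fraction in (10), and (9) finishes the proof. ∎

We apply Lemma 5 to a randomized algorithm by fixing its seed. Averaging over the seed and the valid instances shows that some fixed valid instance has the stated expected error, up to $o(1)$. Letting $D\to\infty$ then gives a bound on $\mathcal E(N)$.

## Appendix C: Lower Bounds

Consider a single instance with $N<T_K$. There are at most $n-m_K$ late evaluations, so at least $m_K$ indices receive none. Using (6) on these indices in Lemma 5 gives

$$\mathcal E(N)\ge\Delta_K/3\qquad\text{whenever }N<T_K. \tag{11}$$

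### Proof of Proposition 3

Rescale so that $L=R=1$, which leaves every $\tau_k$ unchanged. Define $E_0=\sigma^2$ and $E_k=\sqrt{mE_{k-1}}/n$. Then

$$E_k=\frac{\tau_{k-1}}n\Big(\frac mn\Big)^{1-2^{-k}}\ \ (k\ge1),\qquad\frac{E_{k+1}}{E_k}\le\frac1{\tau_k},\qquad E_1\le1 .$$

For a small absolute constant $c_1$, choose

$$m_k=\lceil2^{k-K-1}m\rceil,\qquad r_k^2=\frac{2^{k-K}}{36},\qquad\Delta_k=c_14^{k-K}E_k\qquad(1\le k\le K). \tag{12}$$

We check (7). We have $\sum_kr_k^2\le\frac1{18}$, $\Delta_k\le36c_1r_k^2$ and $\omega_k\le4/\tau_k\le\frac1{10}$. Further,

$$a_k^2=\frac{400n^2\Delta_k^2}{m_kr_k^2}\le28800\,c_1^2\,4^{k-K}E_{k-1}.$$

This gives $a_{k+1}^2\le115200\,c_1\Delta_k$ and $\sum_ka_k^2\le38400\,c_1^2\sigma^2$. For small $c_1$ the chain is therefore admissible, and $\sum_ka_k^2\le c_0\sigma^2/2$.

Since $\sum_k(m_k-1)<m$, we have $T_K>Kn-m$. So (11) gives $\mathcal E(Kn-m)\ge c_1E_K/3$, which is the claim. ∎

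### Proof of Proposition 4

Again let $L=R=1$, and note that $n\ge\tau_0\ge1600$. For a small absolute constant $c_2$, set

$$\Delta=\frac{c_2\sigma_K}{\sqrt B}=\frac{c_2\tau_K}{\sqrt{nB}}.$$

Since $\tau_{K-1}=\tau_K^2$, the assumption $B\ge B_K$ is equivalent to

$$\Delta\le c_2\frac{\tau_{K-1}}n\Big(\frac Bn\Big)^{1-2^{-K}}. \tag{13}$$

*First chain.* Use (12) with $m=B$, and reset $\Delta_K=\Delta$. By (13) this lowers $\Delta_K$ when $c_2\le c_1$, so (7) still holds. We have $T_K\ge Kn-B$.

*Second chain.* Use (12) with $m=\lfloor n/8\rfloor$. Then

$$\tilde T_K\ge Kn-\frac n8\ge T_{K-1},\qquad\frac{c_1\tau_K^2}{16n}\le\tilde\Delta_K\le\frac{c_1\tau_K^2}n .$$

Append a level with $\tilde\Delta_{K+1}=\Delta$, $\tilde r_{K+1}=\frac16$ and $\tilde s_{K+1}=\sqrt B$. It has $\tilde a_{K+1}^2=36c_2^2\tau_K^2/n$, and $\Delta\le c_2\tau_K^2/n$ by (13). Since $\tau_K^2/n\le\min\{1,\sigma^2\}$, the extended chain satisfies (7) for small $c_2$.

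If $K\ge2$, then $B/n\ge1/\tau_K$ gives $\Delta_{K-1}\ge c_1\tau_K^3/(4n)$, so $\lambda\le4/\tau_K\le1$. The two chains therefore form a double instance. Let $N=Kn+B$.

*Case 1: at least $m_K$ indices receive no late evaluation.* Take $\gamma=0$, and take $\beta$ as in (6) on $m_K$ of these indices. The fraction in (10) is at least $400/401$.

*Case 2: at least $n-m_K+1$ indices receive a late evaluation.* The number of late evaluations is

$$N-T_{K-1}=N-T_K+n-m_K+1\le2B+n-m_K+1 .$$

So the set $H$ of indices with two or more late evaluations has $|H|\le2B$.

Set $\gamma_i=0$ on $H$ and $\gamma_i=1$ elsewhere. Set $\beta_i=-w_t$ if index $i$ has exactly one late evaluation, at time $t$, and $\beta_i=0$ otherwise. This pair satisfies the condition of Lemma 5.

We have $\bar\gamma\ge1-2B/n\ge\frac34$. At most $N-\tilde T_K\le n/4$ weights are nonzero, so $-\frac14\le\bar\beta\le0$. By (5) and $s_K^2\ge400n$,

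$$\|\nu(\beta)\|^2+\|\tilde\nu(\gamma)\|^2\le\frac1{16}+\frac n{s_K^2}+1+\frac{|H|}B\le4 .$$

The fraction in (10) is thus at least $1/16$.

Every run falls into one of the two cases, so $\mathcal E(Kn+B)\ge\Delta/32$. ∎

### Proof of the Lower Bound in Proposition 5

Use a single instance with $\sigma^2=LA$ and, for a small absolute constant $c_3\le\frac1{10}$,

$$m_k=m,\qquad\Delta_k=A\Big(\frac{c_3\kappa m}{n^2}\Big)^k,\qquad r_k^2=\frac{\Delta_k}\mu .$$

The first condition in (7) was used only to bound $\|x^*\|$, so we drop it. We have $\Delta_k/r_k^2=\mu\le c_0L$ when $\kappa\ge C:=1/c_0$. Also $\omega_k\le c_3$ and $a_k^2=400c_3L\Delta_{k-1}$, where $\Delta_0=A$. The remaining conditions therefore hold for small $c_3$.

The quadratic part of $f_i$ is $\frac\mu2\|x\|^2$, so $f_i$ is $\mu$-strongly convex. We have $f(0)=\frac15\sum_{k<K}\Delta_k$, and the proof of Lemma 4 gives $f(x^*)\ge-(2+o(1))\sum_k\Delta_k$. Hence $f(0)-f(x^*)\le A$.

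Since $T_K>K(n-m)$, the argument for (11) gives $\mathcal E_\mu(K(n-m))\ge\Delta_K/3$. Take $c=c_3/3$. ∎

## Appendix D: Combining the Bounds

### Proof of Proposition 1

For $b\gtrsim n/\tau_K$, the term $LR^2/b$ in Proposition 2 is $\lesssim R\sigma_K/\sqrt b$.

(a) The upper bound is Proposition 2 with $u=0$ and $b=B$. The lower bound is Proposition 4 when $B\le n/8$. For larger $B$, apply Proposition 3 with $K+1$ in place of $K$ and $m=n-B$.

(b) The lower bound is Proposition 3. For the upper bound, take $b=\lceil m/4\rceil$ and $u=m+2b$, so that $u\le3m$ and $u<n$. Then use $\sigma_K=\sigma_{K-1}/\tau_K\le(m/n)\sigma_{K-1}$.

(c) Let $m=\lceil n/\tau_1\rceil$. Since $\mathcal E$ is non-increasing, $\mathcal E(n+m)\le\mathcal E(N)\le\mathcal E(n-m)$. By (a) and (b) with $K=1$, both ends have order $LR^2\tau_1^{3/2}/n=L^{1/4}R^{5/4}\sigma^{3/4}n^{-5/8}$. ∎

### Proof of Proposition 6

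Fix a small $\theta>0$ and let $m=\lceil\theta n\rceil$.

(a) Propositions 3 and 2 give

$$\mathcal E(Kn-m)\gtrsim\theta\,n^{-1+2^{-K}},\qquad\mathcal E(Kn+m)\lesssim\theta^{-1}n^{-1+2^{-K-1}}.$$

For large $n$, the first exceeds $n^{-\alpha}$ and the second is below it. Now let $\theta\to0$.

(b) Proposition 5 gives, uniformly in $K$,

$$\mathcal E_\mu\big(K(n-m)\big)\ge A(\kappa/n)^{(1+o(1))K},\qquad\mathcal E_\mu\big((K-1)n+Km\big)\le A(\kappa/n)^{(1-o(1))K},$$

where $o(1)$ now refers to $n/\kappa\to\infty$. If $\Lambda\to\Lambda_0$, use $K=\lfloor\Lambda_0\rfloor$ in the first bound and $K=\lfloor\Lambda_0\rfloor+1$ in the second. If $\Lambda\to\infty$, use $K=\lfloor(1-\theta)\Lambda\rfloor$ and $K=\lceil(1+\theta)\Lambda\rceil$ respectively. In both cases, let $\theta\to0$. ∎
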